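# Uniqueness of Vectorial Total Variation Inpainting for Lipschitz Data on Convex and Mean Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Dirichlet problem for the vectorial total variation with the Frobenius norm, which models the inpainting of colour images. The functional is not strictly convex, and the level set arguments of the scalar theory do not apply to several channels. We prove that the relaxed problem has exactly one solution if the data are Lipschitz continuous and the domain is convex, or of class $C^2$ with non-negative mean curvature. This holds in every dimension $d\ge2$ and for any number of channels. For positive mean curvature, bounded data in $H^{3/4}$ suffice. In these cases the solution has no jump part inside the domain, and Huber smoothing, quadratic penalization and finite element discretization all converge to it. The main step is to show that certain distributional Jacobians formed from two minimizers vanish, although the minimizers are only of bounded variation.

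## 1 Introduction

We are concerned with filling in a missing part of a vector-valued image by total variation minimization. Let $\Omega\subset\mathbb R^d$, $d\ge 2$, be a bounded domain with Lipschitz boundary, representing the missing region. Let $m\in\mathbb N$ be the number of channels and $g:\partial\Omega\to\mathbb R^m$ the trace of the known part of the image. We consider the relaxed *vectorial least gradient problem*

$$\min_{u\in BV(\Omega)^m}\Big\{E_g(u):=\int_\Omega|Du|_F+\int_{\partial\Omega}|u-g|\,d\mathcal H^{d-1}\Big\},\tag{1}$$

where $|\cdot|_F$ is the Frobenius norm. Up to a constant, $E_g(u)$ is the total variation of the completed image.

Hilb, Langer and Alkämper [10] use this total variation in an $L^1$-$L^2$-TV model for denoising, inpainting and optical flow. They prove uniqueness when the quadratic part of their functional is coercive. In an inpainting region there is no data term, and they obtain coercivity by adding $\frac\beta2\|Su\|_{L^2}^2$ with $S=I$ or $S=\nabla$. In a grey-scale experiment the two choices give nearly the same picture for small $\beta$ [10, Fig. 5]. This raises the question whether the total variation alone determines the result, in particular in the vectorial setting of their model.

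For $m=1$ this is a classical subject. Sternberg, Williams and Ziemer [17] proved existence and uniqueness of a continuous solution for continuous data under a mean convexity condition; see [11] for more general integrands. For discontinuous data uniqueness can fail [8, 14]. The uniqueness proofs use the coarea formula to reduce the problem to area minimizing level sets. For $m\ge2$ the level sets of the components need not minimize area.

Vectorial uniqueness theorems are known when the total variation is replaced by a strictly convex integrand such as $\sqrt{1+|\nabla u|^2}$; see Beck and Schmidt [2] for uniqueness up to constants, and [3] for inpainting. Meyer [15] proved that sufficiently regular boundary data are attained under mean convexity conditions, also for systems. For vectorial denoising, Chambolle and Łasica [4], building on Valkonen [18], showed that a smooth strictly convex data term prevents new jumps. To our knowledge, uniqueness for (1) with $m\ge2$ was not known, even for general smooth data on a disc.

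In this paper we prove that (1) has a unique solution for all $d\ge2$ and $m\ge1$ in each of the following situations (Theorem 5.2):

- $g$ is Lipschitz continuous, and $\Omega$ is convex or is of class $C^2$ with non-negative mean curvature;
- $g$ is bounded and belongs to $H^{3/4}(\partial\Omega)^m$, and $\Omega$ is of class $C^2$ with positive mean curvature.

The first case includes rectangles, on which the data need not be attained. In both cases the solution has no jump part in $\Omega$. We also show that, on any bounded Lipschitz domain with connected exterior, at most one least gradient map takes given continuous boundary values continuously (Theorem 5.1).

Two minimizers $u,v$ have parallel derivatives. Let $f$ be a component of $\frac12(u+v)$ and $h$ the same component of $u-v$. Formally $\nabla h\wedge\nabla f=0$, so that $h^2\nabla f$ is the gradient of a function $F$. If $F$ vanishes on $\partial\Omega$, subtracting a small multiple of $F$ from $f$ lowers the energy unless $h^2\nabla f=0$. The use of parallel gradients for uniqueness goes back to work on Lipschitz minimizers of scalar problems [12, 13].

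There are two obstacles to this argument. First, a Jacobian that vanishes almost everywhere need not vanish as a distribution, even for continuous Sobolev maps [9]. We overcome this by a commutator argument in the spirit of DiPerna and Lions [6]. It rests on an estimate for $Du/|Du|$, obtained by comparing $u$ with its localized translates. Such comparisons appear in [5, 16] and, combined with convexity, in [4, 18]. Second, $F$ must be shown to vanish on the boundary. In place of the scalar barrier arguments we prove an integral estimate for the tangential derivatives of minimizers.

The paper proceeds as follows. Section 2 fixes the setting. Section 3 contains the interior analysis and Sect. 4 the boundary estimate. The uniqueness theorems are proved in Sect. 5. In Sect. 6 we draw consequences for numerical approximation and discuss the assumptions.

## 2 Preliminaries

### 2.1 Basic Terminology

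We write $|\cdot|$ for both the Euclidean and the Frobenius norm, and $A:B$ for the inner product of matrices. Gradients are $m\times d$ matrices. For $a,b\in\mathbb R^d$ we set $a\wedge b:=(a_ib_l-a_lb_i)_{i<l}$, so that $|a\wedge b|\le|a||b|$. Similarly $\operatorname{curl}\omega:=(\partial_i\omega_l-\partial_l\omega_i)_{i<l}$.

The outer normal of $\Omega$ is $n$, and $\Omega_t:=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<t\}$. A function and its trace are denoted by the same letter, and boundary integrals are taken with respect to $\mathcal H^{d-1}$. A *cut-off family* consists of functions $\chi_t\in C_c^1(\Omega)$, defined for small $t>0$, with $0\le\chi_t\le1$ and $\chi_t=1$ on $\Omega\setminus\Omega_{2t}$.

We fix a smooth radial function $\rho$ with integral one, positive in the unit ball $B_1$ and zero outside. For any kernel $k$ we put $k_\varepsilon:=\varepsilon^{-d}k(\cdot/\varepsilon)$.

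For $u\in BV(\Omega)^m$ and a unit vector $e\in\mathbb R^m$ we use the notation

$$\mu:=|Du|,\qquad Du=\sigma\mu,\qquad f:=e\cdot u,\qquad s:=\sigma^Te.\tag{2}$$

Thus $|\sigma|=1$, $|s|\le 1$ and $Df=s\mu$. We use the following facts from [1, Chapters 2 and 3].

**(B1)** For $\mathcal H^{d-1}$-a.e. $y$, the maps $u(y+\varepsilon\,\cdot)$ converge in $L^1_{\rm loc}$, as $\varepsilon\to0$, to a map with constant values $u^\pm(y)$ on two half-spaces $\{\pm x\cdot\nu(y)>0\}$. The jump set $J_u=\{u^+\ne u^-\}$ is countably rectifiable, and $\mu=|u^+-u^-|\,\mathcal H^{d-1}$ on $J_u$. On any countably rectifiable set, $\nu$ can be taken to be the normal of that set $\mathcal H^{d-1}$-a.e.

**(B2)** The measure $\mu$ vanishes on $\mathcal H^{d-1}$-null sets. For $\mu$-a.e. $y\notin J_u$ we have $\mu(B_\varepsilon(y))=o(\varepsilon^{d-1})$. For $\mu$-a.e. $y\in J_u$ the measures $\varepsilon^{1-d}\mu(y+\varepsilon\,\cdot)$ converge locally weakly-$*$ to a measure supported in $\nu(y)^\perp$.

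**(B3)** For continuous $A$ write $\overline{A(u)}:=\int_0^1A\big((1-\tau)u^-+\tau u^+\big)\,d\tau$. If $u$ is bounded and $\Phi\in C^1$, then $D(\Phi(u))=\overline{\Phi'(u)}\,Du$.

**(B4)** There are $u_j\in C^\infty(\overline\Omega)^m$ with $u_j\to u$ in $L^1(\Omega)$ and in $L^1(\partial\Omega)$, and $\int_\Omega|\nabla u_j|\,dx\to\mu(\Omega)$. If $u$ has trace zero, then $t^{-1}\int_{\Omega_t}|u|\,dx\to0$.

### 2.2 Problem Formulation

We call $u\in BV(\Omega)^m$ a *least gradient map* if $|Du|(\Omega)\le|Dv|(\Omega)$ for every $v\in BV(\Omega)^m$ with the same trace. Every solution of (1) is a least gradient map, although its trace may differ from $g$. Our main theorem holds under either of two assumptions.

**(A1)** The domain $\Omega$ is convex, or $\partial\Omega$ is of class $C^2$ with non-negative mean curvature. The datum $g$ is Lipschitz continuous.

**(A2)** The boundary $\partial\Omega$ is of class $C^2$ with positive mean curvature, and $g\in H^{3/4}(\partial\Omega)^m\cap L^\infty(\partial\Omega)^m$.

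Balls have positive mean curvature in our convention. In both cases the exterior $\mathbb R^d\setminus\overline\Omega$ is connected. This is clear for convex $\Omega$. In the $C^2$ case, the closure of a bounded component of the exterior would have a point farthest from the origin, and there the mean curvature of $\partial\Omega$ would be negative.

**Proposition 2.1** *Let $g\in L^1(\partial\Omega)^m$. Every minimizing sequence for (1) has a subsequence converging in $L^1(\Omega)$ to a solution. If $|g|\le M$, then all solutions of (1), and all least gradient maps with trace $g$, satisfy $|u|\le M$.*

The argument is standard and is given in Appendix A.

**Lemma 2.1** *Let $u_1,u_2$ be two solutions of (1), or two least gradient maps with trace $g$. Then their convex combinations are of the same kind. With the notation (2) for $u:=\frac12(u_1+u_2)$, there is a Borel function $0\le a\le2$ with*

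$$Du_1=a\sigma\mu,\qquad Du_2=(2-a)\sigma\mu.$$

*Moreover, $|u_1-g|+|u_2-g|=2|u-g|$ a.e. on $\partial\Omega$.*

*Proof* The first claim follows from convexity. Minimality forces equality in the triangle inequality, both in the boundary term and in $2\mu\le|Du_1|+|Du_2|$. Hence $Du_1=a\sigma_1\mu$ and $Du_2=(2-a)\sigma_2\mu$ with $|\sigma_1|=|\sigma_2|=1$ and $a\sigma_1+(2-a)\sigma_2=2\sigma$. Since the Frobenius unit ball is strictly convex, $\sigma_1=\sigma$ where $a>0$, and $\sigma_2=\sigma$ where $a<2$. $\square$

## 3 Interior Analysis

Throughout this section $u$ is a bounded least gradient map, and we use the notation (2).

### 3.1 Regularity of the Direction Field

**Lemma 3.1** *For every compact $K\subset\Omega$ there is a constant $C$ such that, for all small $\varepsilon>0$,*

$$\mu(B_\varepsilon(y))\le C\varepsilon^{d-1}\quad\text{for all }y\in K,\tag{3}$$

$$\int_K\int_{B_\varepsilon(y)}|\sigma(y)-\sigma(z)|^2\,d\mu(z)\,d\mu(y)\le C\varepsilon^{d+1}.\tag{4}$$

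*Proof* Choose $\xi\in C_c^\infty(B_{2\varepsilon}(y))$ with $0\le\xi\le1$, $\xi=1$ on $B_\varepsilon(y)$ and $|\nabla\xi|\le2/\varepsilon$. Comparison with $(1-\xi)u$ gives $\int\xi\,d\mu\le\int|u||\nabla\xi|\,dx$, which proves (3).

For (4), fix $r>0$ and a new function $\xi\in C_c^\infty(\Omega)$ with $\xi=1$ on $K+B_{2r}$. Put $K':=K+B_r$, and let $\varepsilon<r$ satisfy $\varepsilon\|\nabla\xi\|_\infty<1$. For $a\in B_\varepsilon$ the map $X_a(x):=x+\xi(x)a$ is a diffeomorphism of $\Omega$ and equals the identity near $\partial\Omega$. We have

$$\det(\nabla X_a)(\nabla X_a)^{-1}=I+L_a,\qquad L_a:=(a\cdot\nabla\xi)I-a\otimes\nabla\xi .$$

By change of variables, $u_a:=u\circ X_a^{-1}$ satisfies $|Du_a|(\Omega)=\int|\sigma+\sigma L_a|\,d\mu$. Now $L_{-a}=-L_a$, and $|\sigma+P|+|\sigma-P|\le2\sqrt{1+|P|^2}\le2+|P|^2$ for every matrix $P$. Therefore

$$|Du_a|(\Omega)+|Du_{-a}|(\Omega)\le2\mu(\Omega)+C\varepsilon^2 .$$

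Let $v$ and $\tilde\mu$ be the averages of $u_a$ and of $|Du_a|$ over $a\in B_\varepsilon$. Then $|Dv|\le\tilde\mu$. Since $v$ has the same trace as $u$, we also have $|Dv|(\Omega)\ge\mu(\Omega)$. So the non-negative measure $\tilde\mu-|Dv|$ has mass at most $C\varepsilon^2$.

On $K'$ we have $u_a=u(\cdot-a)$. There $\tilde\mu$ and $Dv$ have the densities $\mu(B_\varepsilon(x))/|B_\varepsilon|$ and $Du(B_\varepsilon(x))/|B_\varepsilon|$, and hence

$$\int_{K'}\Big(\mu(B_\varepsilon(x))-\big|Du(B_\varepsilon(x))\big|\Big)\,dx\le C\varepsilon^{d+2}.\tag{5}$$

For every ball $B\subset\Omega$,

$$\int_B\int_B|\sigma(y)-\sigma(z)|^2\,d\mu\,d\mu=2\big(\mu(B)^2-|Du(B)|^2\big)\le4\mu(B)\big(\mu(B)-|Du(B)|\big).$$

Take $B=B_\varepsilon(x)$ and integrate over $x\in K'$. By (5), and by (3) on $\overline{K'}$, the result is at most $C\varepsilon^{2d+1}$. If $y\in K$ and $|y-z|<\varepsilon$, then both points lie in $B_\varepsilon(x)$ for all $x\in B_{\varepsilon/2}(\frac{y+z}2)\subset K'$. Fubini's theorem gives (4). $\square$

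### 3.2 Curl-Free Multiples of the Gradient

Let $H_{a,b}:\mathbb R^d\to\mathbb R$ equal $a$ on $\{x_1<0\}$ and $b$ on $\{x_1>0\}$. For a smooth radial kernel $k$ vanishing outside $B_1$, and for $\psi\in C^1(\mathbb R)$, define

$$\kappa(a,b):=\int\rho(x)\,\psi\big((k*H_{a,b})(x)\big)\,dx.\tag{6}$$

This expression is symmetric in $a$ and $b$. The kernel $k$ may change sign.

**Proposition 3.1** *Let $h\in BV(\Omega)\cap L^\infty(\Omega)$ satisfy $Dh=\theta\,Df$ with a bounded Borel function $\theta$. Then the measure $\omega:=\kappa(h^-,h^+)\,Df$ satisfies $\operatorname{curl}\omega=0$ in $\Omega$.*

*Proof* Put $h_\varepsilon:=k_\varepsilon*h$, $f_\varepsilon:=\rho_\varepsilon*f$ and $\omega_\varepsilon:=\psi(h_\varepsilon)\nabla f_\varepsilon$. Fix $\phi\in C_c^\infty(\Omega)$ and a compact neighbourhood $K\subset\Omega$ of its support. We have

$$\int\phi\,\omega_\varepsilon\,dx=\int\rho_\varepsilon*\big(\phi\,\psi(h_\varepsilon)\big)\,s\,d\mu .$$

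The convolution is uniformly bounded. By (B1), (B2) and radial symmetry, it converges $\mu$-a.e. to $\phi\,\kappa(h^-,h^+)$. Thus $\omega_\varepsilon\to\omega$ in distributions, and it suffices to prove that

$$I_\varepsilon:=\int\phi\operatorname{curl}\omega_\varepsilon\,dx=\int\phi\,\psi'(h_\varepsilon)\,\nabla h_\varepsilon\wedge\nabla f_\varepsilon\,dx\longrightarrow0 .$$

*Step 1: antisymmetrization.* Define

$$A_\varepsilon(y,z):=\varepsilon^d\int\phi(x)\,\psi'(h_\varepsilon(x))\,k_\varepsilon(x-y)\,\rho_\varepsilon(x-z)\,dx,$$

$$\Gamma_\varepsilon(y,z):=A_\varepsilon(y,z)\theta(y)-A_\varepsilon(z,y)\theta(z).$$

These functions are uniformly bounded. For small $\varepsilon$ they vanish unless $y,z\in K$ and $|y-z|<2\varepsilon$. Since $Dh=\theta s\mu$ and $s(y)\wedge s(z)$ is antisymmetric,

$$I_\varepsilon=\frac1{2\varepsilon^{d}}\iint\Gamma_\varepsilon(y,z)\,s(y)\wedge s(z)\,d\mu(z)\,d\mu(y).$$

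We have $|s(y)\wedge s(z)|\le|\sigma(y)-\sigma(z)|$. The Cauchy–Schwarz inequality and (4) therefore give

$$|I_\varepsilon|^2\le C\int_K\Lambda_\varepsilon(y)\,d\mu(y),\qquad\Lambda_\varepsilon(y):=\varepsilon^{1-d}\int_{B_{2\varepsilon}(y)}|\Gamma_\varepsilon(y,z)|^2\,d\mu(z).$$

By (3) the functions $\Lambda_\varepsilon$ are uniformly bounded. It remains to show that they tend to zero $\mu$-a.e. Outside $J_u$ this follows directly from (B2).

*Step 2: jump points.* For $\mu$-a.e. $y\in J_u$, with normal $\nu$, the following statements hold. The point $y$ is a Lebesgue point of $\theta$ with respect to $\mu$. The rescaled measures concentrate on $\nu^\perp$ as in (B2). By (B1), $h(y+\varepsilon x)$ converges in $L^1_{\rm loc}$ to a function of $x\cdot\nu$.

At such a point, $\phi(y+\varepsilon x)\,\psi'(h_\varepsilon(y+\varepsilon x))$ converges locally uniformly to a function $P(x\cdot\nu)$. Hence, uniformly for $|\zeta|\le2$,

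$$A_\varepsilon(y,y+\varepsilon\zeta)\to\int P(x\cdot\nu)\,k(x)\,\rho(x-\zeta)\,dx,$$

$$A_\varepsilon(y+\varepsilon\zeta,y)\to\int P(x\cdot\nu)\,k(x-\zeta)\,\rho(x)\,dx.$$

Both limits are Lipschitz functions of $\zeta$. They coincide when $\zeta\cdot\nu=0$, because the reflection exchanging $0$ and $\zeta$ then preserves $x\cdot\nu$, and both kernels are radial. It follows that

$$|\Gamma_\varepsilon(y,z)|\le C|\theta(z)-\theta(y)|+C\,\frac{|(z-y)\cdot\nu|}\varepsilon+o(1)$$

uniformly for $z\in B_{2\varepsilon}(y)$. The Lebesgue point property, the concentration on $\nu^\perp$ and (3) now give $\Lambda_\varepsilon(y)\to0$. $\square$

### 3.3 A Rigidity Criterion

**Lemma 3.2** *Let $\mathbb R^d\setminus\overline\Omega$ be connected, and let $\omega$ be a finite $\mathbb R^d$-valued measure on $\Omega$ with $\operatorname{curl}\omega=0$. Suppose that $|\nabla\chi_t\wedge\omega|(\Omega)\to0$ for some cut-off family. Then $\omega=DF$ for a function $F\in BV(\Omega)$ with trace zero.*

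*Proof* Extend $\omega$ by zero. Then $\chi_t\omega\to\omega$ and $\operatorname{curl}(\chi_t\omega)=\nabla\chi_t\wedge\omega\to0$ as measures on $\mathbb R^d$. So $\omega$ is curl-free on $\mathbb R^d$, and $\omega=DF$ with $F\in BV_{\rm loc}(\mathbb R^d)$. The function $F$ is constant on the exterior of $\Omega$, and we choose this constant to be zero. Since $|DF|(\partial\Omega)=0$, the inner trace vanishes as well. $\square$

**Proposition 3.2** *Let $\mathbb R^d\setminus\overline\Omega$ be connected. Let $\ell$ be one of the following functions:*

*(i) $\ell=\max\{|h^-|,|h^+|\}$, with $h$ as in Proposition 3.1;*

*(ii) $\ell=|f^+-f^-|$.*

*Suppose that some cut-off family satisfies*

$$\lim_{t\to0}\int(\ell-\lambda)_+^2\,|\nabla\chi_t\wedge s|\,d\mu=0\qquad\text{for every }\lambda>0.\tag{7}$$

*Then $h$ is constant in case (i), and $\mathcal H^{d-1}(J_f)=0$ in case (ii).*

*Proof* In case (i) take $k=\rho$. In case (ii) take $h=f$ and $k=\rho-\rho_{1/2}$, for which $k*H_{a,b}=(b-a)\,k*H_{0,1}$. In both cases $|k*H_{h^-,h^+}|\le\ell$, and this function vanishes identically on $B_1$ only if $\ell=0$.

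Let $\kappa_\lambda:=\kappa(h^-,h^+)$ be given by (6) with $\psi(\tau)=(|\tau|-\lambda)_+^2$. Then $0\le\kappa_\lambda\le(\ell-\lambda)_+^2$. At each point with $\ell>0$ we have $\kappa_\lambda>0$ for all sufficiently small $\lambda$.

By Proposition 3.1, (7) and Lemma 3.2, there is $F\in BV(\Omega)$ with trace zero and $DF=\kappa_\lambda s\mu$. The function

$$\tau\mapsto|D(u+\tau Fe)|(\Omega)=\int|\sigma+\tau\kappa_\lambda\,e\otimes s|\,d\mu$$

is minimal at $\tau=0$. Differentiating gives $\int\kappa_\lambda|s|^2\,d\mu=0$. Letting $\lambda\to0$ along a sequence, we find that $\ell=0$ holds $|Df|$-a.e.

In case (ii) this means $|Df|(J_f)=0$, so $\mathcal H^{d-1}(J_f)=0$ by (B1). In case (i), $h^+=h^-=0$ holds $|Dh|$-a.e. By (B3) we get $D(h^2)=(h^++h^-)Dh=0$, so $h^2$ is constant. If this constant is zero, then $h=0$. Otherwise $h^+\neq0$ holds $\mathcal H^{d-1}$-a.e., which forces $Dh=0$. $\square$

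## 4 Boundary Analysis

We now prepare the verification of (7). In this section (A1) or (A2) holds, and $M:=\|g\|_{L^\infty}$.

### 4.1 A Superharmonic Distance Function

**Lemma 4.1** *For every small $t>0$ there is $\delta\in C^2(\overline{\Omega_{2t}})$ with*

$$|\delta-\operatorname{dist}(\cdot,\partial\Omega)|\le\tfrac t8,\qquad|\nabla\delta|\le1,\qquad\Delta\delta\le0,\qquad\int_{\Omega_{2t}}(1-|\nabla\delta|^2)\,dx\le t^3 .$$

*Under (A2) we can take $\delta=\operatorname{dist}(\cdot,\partial\Omega)$, and $-\Delta\delta\ge c_0>0$ independently of $t$.*

*Proof* If $\partial\Omega$ is of class $C^2$, the distance function is $C^2$ near the boundary. It satisfies

$$\Delta\delta=-\sum_i\frac{c_i}{1-c_i\delta}\le-\sum_ic_i,$$

where $c_i$ are the principal curvatures at the nearest boundary point [7, Lemmas 14.16 and 14.17].

If $\Omega$ is convex, the signed distance, taken positive in $\Omega$, is concave and 1-Lipschitz on $\mathbb R^d$. Its gradient has norm one a.e. A sufficiently fine mollification has the required properties. $\square$

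### 4.2 Estimate of the Tangential Derivatives

With $\delta$ from Lemma 4.1, let $\eta:=(t-\delta)_+$ on $\Omega_{2t}$, extended by zero to $\Omega$. This function is Lipschitz continuous and $\eta\le2t$. For a Lipschitz map $G:\overline\Omega\to\mathbb R^m$ we set

$$R(t,G):=t^2\int_{\Omega_{2t}}|\nabla G|^2\,dx+t\int_{\partial\Omega}|G-g|^2+t^3 .$$

**Lemma 4.2** *Let $u$ solve (1), and let $G$ be Lipschitz continuous with $|G|\le M$. Put $w:=u-G$ and $W:=|w^+|^2+|w^-|^2$. With the notation (2), and a constant $C$ depending only on $M$,*

$$\int\eta\,W\,|s\wedge\nabla\delta|^2\,d\mu+\int\eta\,|w|^2(-\Delta\delta)\,dx\le CR(t,G),\tag{8}$$

$$\int\eta\,W\,d\mu\le C\int_{\{\eta>0\}}|w|^2\,dx+CR(t,G).\tag{9}$$

*Proof* Write $N:=\nabla\delta$, $r:=|w|$ and $\hat w:=w/r$, with an arbitrary unit vector $\hat w$ where $r=0$. By Proposition 2.1, $r\le2M$. Define

$$Z:=\frac{r^2}{1+r},\qquad\Phi(w):=Z\hat w,\qquad q:=\frac Zr-\frac{Z'}2=\frac{r^2}{2(1+r)^2},$$

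where $Z'=dZ/dr$. Both $Z$ and $\Phi$ are $C^1$ functions of $w$, and

$$\Phi'=Z'\,\hat w\otimes\hat w+\frac Zr\,(I-\hat w\otimes\hat w),\qquad q\le\frac{Z'}2\le\frac Zr\le Z'\le2\sqrt Z.\tag{10}$$

For a constant $c=c(M)>0$ we have $cr^2\le Z\le r^2$ and $\overline q\ge cW$. The second bound follows from $\int_0^1|(1-\tau)a+\tau b|^2\,d\tau\ge\frac16(|a|^2+|b|^2)$.

*Step 1: a pointwise inequality.* Let $Q:=\sigma:\Phi'\sigma-Z'\,\hat w\cdot\sigma N$ and $a:=\sigma^T\hat w$. Since $|\sigma|=1$, $|a|\le1$ and $|N|\le1$,

$$Q=\frac{Z'}2\big(1+|a|^2-2a\cdot N\big)+q\big(1-|a|^2\big)\ge q\,(2-2a\cdot N)\ge q\,|\sigma-\hat w\otimes N|^2 .$$

Moreover, $s\wedge N=\big((\sigma-\hat w\otimes N)^Te\big)\wedge N$. Thus $Q\ge q\,|s\wedge N|^2$ for every value of $w$. Averaging over the segment from $w^-$ to $w^+$ gives

$$\overline Q\ge cW|s\wedge N|^2.\tag{11}$$

*Step 2: minimality.* Let $U:=\{\eta>0\}\cap\Omega$. By (B3),

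$$D(\eta\Phi(w))=\eta\,\overline{\Phi'}\,\sigma\mu-B\,dx,\qquad B:=\mathbf 1_U\big(\eta\,\Phi'\nabla G+Z\,\hat w\otimes N\big).$$

Let $\nabla u$ be the absolutely continuous part of $Du$. Define $p:=\nabla u/|\nabla u|$ where $\nabla u\ne0$, and $p:=B/|B|$ elsewhere, with $0/0:=0$. On $\partial\Omega$ define $b:=(u-g)/|u-g|$ where $u\ne g$, and $b:=-\hat w$ elsewhere. Then $|p|\le1$ and $|b|=1$.

The right derivative of $\tau\mapsto E_g(u-\tau\eta\Phi(w))$ at zero is non-negative. Lebesgue measure is absolutely continuous with respect to $\mu$ on $\{\nabla u\neq0\}$, and singular with respect to $\mu$ on $\{\nabla u=0\}$. Computing the derivative therefore gives

$$\int\eta\,\sigma:\overline{\Phi'}\sigma\,d\mu\le\int_U\big(\eta\,p:\Phi'\nabla G+Z\,\hat w\cdot pN\big)\,dx-\int_{\partial\Omega}\eta Z\,b\cdot\hat w.\tag{12}$$

On the boundary we have

$$Z\,(1-b\cdot\hat w)=\tfrac12Z\,|b-\hat w|^2\le2|G-g|^2.\tag{13}$$

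Indeed, $r|b-\hat w|\le2|w-(u-g)|=2|G-g|$ where $u\ne g$, while $r=|G-g|$ where $u=g$.

By (10), $\sigma:\overline{\Phi'}\sigma\ge\overline q\ge cW$ and $\eta|\Phi'\nabla G|\le Z+\eta^2|\nabla G|^2$. Hence (12) and (13) imply (9).

*Step 3: subtraction of a divergence.* The Gauss–Green formula for the $BV$ field $\eta ZN$ reads

$$\int\eta\,\overline{Z'\hat w}\cdot\sigma N\,d\mu=\int_U\big(\eta\,(\hat w\otimes N):\Phi'\nabla G+Z|N|^2-\eta Z\Delta\delta\big)\,dx+\int_{\partial\Omega}\eta Z\,N\cdot n,$$

where we used $\Phi'\hat w=Z'\hat w$. We subtract this from (12). With $Y:=p-\hat w\otimes N$ and $-N\cdot n\le1$, we obtain

$$\int\eta\,\overline Q\,d\mu+\int\eta Z(-\Delta\delta)\,dx\le\int_U\Big(\eta\,Y:\Phi'\nabla G+Z\big(\hat w\cdot pN-|N|^2\big)\Big)dx+\int_{\partial\Omega}\eta Z(1-b\cdot\hat w).$$

By (10) and $|p|\le1$,

$$\eta\,Y:\Phi'\nabla G\le\tfrac12Z|Y|^2+2\eta^2|\nabla G|^2,\qquad\hat w\cdot pN-|N|^2\le-\tfrac12|Y|^2+\tfrac12\big(1-|N|^2\big).$$

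The terms containing $Y$ cancel. By (13) and Lemma 4.1, the remaining terms are at most $CR(t,G)$. Together with (11) this proves (8). $\square$

**Proposition 4.1** *There are a cut-off family $\chi_t$ with $|\nabla\chi_t|\le C/t$ and Lipschitz maps $G_t$ such that, for every solution $u$ of (1) and every unit vector $e$,*

$$\lim_{t\to0}\int\big(|u^+-G_t|^2+|u^--G_t|^2\big)\,|\nabla\chi_t\wedge s|\,d\mu=0.\tag{14}$$

*Under (A1), $G_t=G$ is a fixed extension of $g$. Under (A2), every solution has trace $g$.*

*Proof* Take a smooth function $\vartheta:\mathbb R\to[0,1]$ with $\vartheta=0$ on $(-\infty,\frac14]$ and $\vartheta=1$ on $[\frac12,\infty)$. Set $\chi_t:=\vartheta(\delta/t)$ on $\Omega_{2t}$ and $\chi_t:=1$ elsewhere. We have $\eta\ge t/2$ wherever $\nabla\chi_t\neq0$. If $|G_t|\le M$, then (8) and the Cauchy–Schwarz inequality bound the integral in (14) by

$$\frac C{t^2}\int\eta\,W|s\wedge\nabla\delta|\,d\mu\le\frac C{t^2}\,R(t,G_t)^{1/2}\Big(\int\eta\,W\,d\mu\Big)^{1/2}.\tag{15}$$

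Under (A1), let $G$ be a Lipschitz extension of $g$ with $|G|\le M$. Then $R(t,G)\le Ct^3$ and $\int\eta W\,d\mu\le Ct\,\mu(\Omega_{2t})$. So (15) is at most $C\mu(\Omega_{2t})^{1/2}$. This tends to zero because $\mu$ is a finite measure on the open set $\Omega$.

Under (A2), recall that $H^{3/4}(\partial\Omega)$ is the real interpolation space $(L^2,H^1)_{3/4,2}$. Hence there are maps $g_t$ with

$$\|g-g_t\|_{L^2(\partial\Omega)}^2+t^2\|\nabla g_t\|_{L^2(\partial\Omega)}^2=o(t^{3/2}).$$

By density and projection onto a ball, we may take $g_t$ Lipschitz continuous with $|g_t|\le M$. Extend $g_t$ constantly along the normals in a fixed collar of $\partial\Omega$, and cut it off farther inside to obtain $G_t$. Then $R(t,G_t)\le R(2t,G_t)=o(t^{5/2})$.

We apply (8) with $2t$ in place of $t$. Since $-\Delta\delta\ge c_0$, this yields

$$\int_{\Omega_t}|u-G_t|^2\,dx=o(t^{3/2}).\tag{16}$$

By (9), $\int\eta W\,d\mu=o(t^{3/2})$. So (15) is $t^{-2}o(t^{5/4})\,o(t^{3/4})=o(1)$. Finally, the left-hand side of (16), divided by $t$, converges to $\int_{\partial\Omega}|u-g|^2$. Hence $u=g$ on $\partial\Omega$. $\square$

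Attainment of the data is only a by-product here; compare [15]. The estimate needed for uniqueness is (14).

## 5 Uniqueness

We say that $u$ *takes the values $g$ continuously* if

$$\lim_{r\to0}\ \operatorname*{ess\,sup}_{\Omega\cap B_r(x)}|u-g(x)|=0\qquad\text{for every }x\in\partial\Omega .$$

For such maps no curvature assumption is needed.

**Theorem 5.1** *Let $d\ge2$ and $m\ge1$. Let $\Omega$ be a bounded Lipschitz domain with $\mathbb R^d\setminus\overline\Omega$ connected, and let $g\in C(\partial\Omega)^m$. At most one least gradient map $u$ takes the values $g$ continuously. If it exists, then $\mathcal H^{d-1}(J_u)=0$.*

*Proof* Let $u_1,u_2$ be two such maps and $u:=\frac12(u_1+u_2)$. By Proposition 2.1 and Lemma 2.1, $u$ is a bounded least gradient map, and $h:=e\cdot(u_1-u_2)$ satisfies $Dh=(2a-2)Df$.

Let $\lambda>0$. By compactness of $\partial\Omega$, both $|h^\pm|$ and $|f^+-f^-|$ are at most $\lambda$ in $\Omega_{2t}$ for small $t$. So (7) holds in both cases of Proposition 3.2, for any cut-off family. It follows that $h$ is constant and $\mathcal H^{d-1}(J_f)=0$. The constant is zero because $h$ has trace zero. Letting $e$ run through a basis completes the proof. $\square$

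We can now prove the main result.

**Theorem 5.2** *Let $d\ge2$ and $m\ge1$, and assume (A1) or (A2). Then problem (1) has exactly one solution $u$, and $\mathcal H^{d-1}(J_u)=0$. Under (A2), the trace of $u$ is $g$.*

*Proof* Existence follows from Proposition 2.1, and the statement on the trace from Proposition 4.1.

*Step 1: two solutions differ by a constant.* Given solutions $v_1,v_2$, put

$$u_1:=\tfrac14(3v_1+v_2),\qquad u_2:=\tfrac14(v_1+3v_2),\qquad u:=\tfrac12(u_1+u_2).$$

All three maps are solutions. We use the notation (2) for $u$. Lemma 2.1, applied to $v_1,v_2$, gives $Du_i=a_i\sigma\mu$ with $\frac12\le a_i\le\frac32$. The function $h:=e\cdot(u_1-u_2)$ satisfies $Dh=(a_1-a_2)Df$. Moreover, $\mu$-a.e.,

$$\max\{|h^-|,|h^+|\}^2\le2\sum_{i=1}^2\big(|u_i^+-G_t|^2+|u_i^--G_t|^2\big).$$

We apply (14) to $u_1$ and $u_2$. They have the same direction field $\sigma$ as $u$, and $\mu\le2|Du_i|$. This gives (7) in case (i), so $h$ is constant by Proposition 3.2. Since $e$ is arbitrary, $v_2-v_1=c$ for some $c\in\mathbb R^m$.

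*Step 2: the constant is zero.* Under (A2) this follows from the equality of the traces. Assume (A1), suppose that $c\ne0$, and take $e:=c/|c|$.

By the last assertion of Lemma 2.1, the vectors $v_1-g$ and $v_1-g+c$ lie on a common ray from the origin a.e. on $\partial\Omega$. Hence

$$u-g=\alpha e\quad\text{with}\quad|\alpha|\ge\tfrac12|c|\qquad\text{a.e. on }\partial\Omega .$$

Since $0=E_g(v_2)-E_g(v_1)=|c|\int_{\partial\Omega}\operatorname{sign}\alpha$, both signs occur on sets of positive measure.

Choose a smooth function $\Psi$ with $\Psi=0$ on $(-\infty,|c|/8]$ and $\Psi=1$ on $[|c|/4,\infty)$. Put $z:=\Psi(f-e\cdot G)$. Its trace is the characteristic function of $\{\alpha>0\}$, which is not constant. By (B3),

$$Dz=\overline{\Psi'}\,s\mu-\Psi'(f-e\cdot G)\,\nabla(e\cdot G)\,dx .$$

Because $\Psi'$ vanishes near zero, $|\overline{\Psi'}|\le C\big(|u^+-G|^2+|u^--G|^2\big)$. Therefore

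$$|\nabla\chi_t\wedge Dz|(\Omega)\le C\int\big(|u^+-G|^2+|u^--G|^2\big)|\nabla\chi_t\wedge s|\,d\mu+\frac Ct\int_{\Omega_{2t}}|\Psi'(f-e\cdot G)|\,dx .$$

The first term tends to zero by (14). The second tends to zero by (B4), since $\Psi'(f-e\cdot G)$ is a $BV$ function with trace zero. Lemma 3.2 now gives $Dz=DF$ with $F$ of trace zero. Then $z-F$ is constant, so the trace of $z$ is constant. This contradiction shows that $c=0$.

*Step 3: absence of jumps.* We have $|f^+-f^-|^2\le2\big(|u^+-G_t|^2+|u^--G_t|^2\big)$. Thus (14) gives (7) in case (ii). By Proposition 3.2, every component of $u$ has an $\mathcal H^{d-1}$-null jump set. $\square$

## 6 Consequences for Inpainting

### 6.1 Regularization and Discretization

Let $\varphi_\gamma$ be the Huber function, equal to $\tau^2/(2\gamma)$ for $0\le\tau\le\gamma$ and to $\tau-\gamma/2$ for $\tau>\gamma$, with $\varphi_0(\tau)=\tau$. For $S\in\{I,\nabla\}$ and $v\in H^1(\Omega)^m$, the regularizations of [10] applied to (1) give

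$$E^{\beta,\gamma}(v):=\int_\Omega\varphi_\gamma(|\nabla v|)\,dx+\frac\beta2\|Sv\|_{L^2}^2+\int_{\partial\Omega}|v-g| .$$

**Corollary 6.1** *Assume (A1) or (A2). Let $V_j\subseteq H^1(\Omega)^m$ be subspaces such that every $v\in C^\infty(\overline\Omega)^m$ is the $H^1$-limit of a sequence $v_j\in V_j$. Let $0\le\beta_j,\gamma_j\to0$, and let $u_j\in V_j$ satisfy*

$$E^{\beta_j,\gamma_j}(u_j)-\inf_{V_j}E^{\beta_j,\gamma_j}\to0 .$$

*Then, for either choice of $S$, the whole sequence $u_j$ converges in $L^1(\Omega)$ to the solution of (1).*

*Proof* We have $\tau-\gamma/2\le\varphi_\gamma(\tau)\le\tau$. For smooth $v$ and $v_j$ as above, it follows that

$$\limsup_jE_g(u_j)\le\limsup_jE^{\beta_j,\gamma_j}(v_j)\le E_g(v).$$

By (B4), $(u_j)$ is a minimizing sequence for (1). The claim follows from Proposition 2.1 and Theorem 5.2. $\square$

This covers continuous piecewise linear elements on shape regular meshes of a convex polytope, with mesh size tending to zero. No relation between the mesh size, $\beta$ and $\gamma$ is required.

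**Corollary 6.2** *Let $\Omega$ be as in (A1). The data for which (1) has exactly one solution form a dense $G_\delta$ subset of $L^1(\partial\Omega)^m$.*

*Proof* Let $\mathcal D(g)$ be the $L^1$-diameter of the solution set. We have $|E_g-E_{\tilde g}|\le\|g-\tilde g\|_{L^1(\partial\Omega)}$. So solutions for data $g_j\to g$ form a minimizing sequence for $E_g$, and Proposition 2.1 shows that $\mathcal D$ is upper semi-continuous. Hence $\{\mathcal D=0\}$ is a $G_\delta$ set. By Theorem 5.2 it contains all Lipschitz data, which are dense. $\square$

### 6.2 Discussion of the Assumptions

All matrix norms define the same space $BV(\Omega)^m$, but uniqueness depends on the choice of norm.

**Example 6.1** Replace the Frobenius norm in (1) by the nuclear norm, the sum of the singular values. Let $m=d$, $\Omega=B_1$ and $g(x)=x$. The nuclear norm dominates the trace, with equality for symmetric positive semi-definite matrices. So the energy of any $u$ is at least

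$$\int_\Omega\operatorname{div}u+\int_{\partial\Omega}(g-u)\cdot n=d\,|B_1| .$$

Equality holds for $u(x)=x+\nabla\phi(x)$ whenever $\phi\in C_c^\infty(\Omega)$ and $I+\nabla^2\phi\ge0$. There are thus infinitely many smooth solutions.

Some regularity of the data is also necessary, as the following scalar example of a well-known type shows; compare [8, 14].

**Example 6.2** Let $\Omega$ be the unit disc and $g=\operatorname{sign}(x_1x_2)$. For $c\in[-1,1]$, let $u_c$ equal $c$ on the square $\{|x_1|+|x_2|<1\}$ and $\operatorname{sign}(x_1x_2)$ elsewhere. Then $E_g(u_c)=4\sqrt2$.

Take a 1-Lipschitz function on $\mathbb R^2$ whose values at the corners of the square alternate between $0$ and $\sqrt2$. Testing with the rotated gradients of its mollifications gives $E_g\ge4\sqrt2$. Hence every $u_c$ is a solution.

The datum in Example 6.2 belongs to $H^\tau(\partial\Omega)$ for all $\tau<\frac12$. We do not know whether the exponent $\frac34$ in (A2) can be lowered to $\frac12$. Theorem 5.2 excludes a jump part, but it does not assert continuity of the solution.

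Finally, consider combined inpainting and denoising as in [10, Sect. 6.3], with an interior hole $\Omega$, positive weights on the total variation and the $L^2$ data term, and $\beta=0$. All minimizers agree outside the hole by strict convexity. Inside, they solve (1) with $g$ equal to their common outer trace. Theorem 5.2 gives uniqueness whenever the hole and this trace satisfy (A1) or (A2). We have not derived this regularity of the trace from assumptions on the noisy image.

## A Proof of Proposition 2.1

Let $\Omega'$ be a ball containing $\overline\Omega$. By Gagliardo's theorem, $g$ is the trace of a map in $W^{1,1}(\Omega'\setminus\overline\Omega)^m$. Extend every $u\in BV(\Omega)^m$ by this map. Then $E_g(u)$ differs from $|Du|(\Omega')$ by a constant. Poincaré's inequality, compactness in $BV(\Omega')^m$ and lower semi-continuity of the total variation give the first assertion.

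Now let $|g|\le M<M'$, and let $\Pi$ be the projection onto the closed ball of radius $M$ in $\mathbb R^m$. For smooth $u$ we have $|\nabla(\Pi u)|\le|\nabla u|$ a.e., and $|\nabla(\Pi u)|\le\frac M{M'}|\nabla u|$ on $\{|u|>M'\}$. Hence

$$|D(\Pi u)|(\Omega)+\Big(1-\frac M{M'}\Big)\,\big|D(|u|-M')_+\big|(\Omega)\le|Du|(\Omega).$$

By (B4) and lower semi-continuity, this extends to all $u\in BV(\Omega)^m$. On the boundary, $|\Pi u-g|\le|u-g|$, with strict inequality where $|u|>M$.

Let $u$ be a solution of (1), or a least gradient map with trace $g$. Comparison with $\Pi u$ shows that $(|u|-M')_+$ is constant and has trace zero. Letting $M'\downarrow M$ gives $|u|\le M$. $\square$
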